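\documentclass[aip,jmp,10pt,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amsthm,amsfonts,amssymb,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\FF}{\mathcal F}

\begin{document}

\title{Information inequalities for free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For three parties, strong subadditivity and weak monotonicity imply every
linear entropy inequality obeyed by quantum states, and even every one obeyed
by stabilizer states. We show that fermionic Gaussian states, on any finite
number of modes, obey infinitely many more. For $n\geq3$ parties, their total
correlation is bounded above and below by multiples of the sum of the pairwise
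mutual informations, and we find both optimal constants for every $n$. We also
prove two infinite families of inequalities for conditional mutual
information. It follows that the closed entropy cone of free fermions is not
polyhedral, or even semialgebraic, for three or more parties, and that the only
extreme rays of the strong subadditivity cone that it contains are those of
Bell pairs. The proofs rest on a classical model, in which the von Neumann
entropy is a time integral of Shannon entropies along the heat flow. A bosonic
version of the model shows that the von Neumann entropy of bosonic Gaussian
states satisfies all balanced information inequalities, which answers a
question of Gross and Walter.
\end{abstract}

\maketitle

\section{Introduction and Results}

A quantum state $\rho$ of $n$ parties assigns to each subset $J$ of the parties
the von Neumann entropy $S(J)=-\tr\rho_J\log\rho_J$ of its reduced state. These
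numbers form the \emph{entropy vector} of $\rho$. They obey \emph{strong
subadditivity} \cite{liebruskai},
\[
  I(A:C|B):=S(AB)+S(BC)-S(B)-S(ABC)\geq0 ,
\]
and \emph{weak monotonicity}, which is strong subadditivity applied to a
purification. We call these the \emph{basic} inequalities. For three parties
they imply all other linear ones \cite{pippenger}. An inequality
$\sum_J\nu_JS(J)\geq0$ is \emph{balanced} if $\sum_{J\ni i}\nu_J=0$ for every
party $i$, so that it does not see terms which are additive over the parties.

A restricted class of states may obey further laws, and these tell us which
patterns of correlation the class can never produce. Gross and Walter
\cite{grosswalter} used the Wigner function as a \emph{classical model} that
reproduces quantum entropies up to additive terms. They concluded that
stabilizer states satisfy all balanced inequalities of classical information
theory, such as that of Zhang and Yeung \cite{zhangyeung}, as well as the
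Ingleton inequality (see also Ref.~\onlinecite{lmrw}). For bosonic Gaussian
states they obtained the balanced inequalities for the R\'enyi-2 entropy, and
they left the von Neumann entropy open. All of these additional laws involve
at least four parties. With three parties, stabilizer states already generate
the whole cone defined by the basic inequalities \cite{pippenger,lmrw}.

\bigskip

This work concerns the third standard class of efficiently describable states,
the \emph{fermionic Gaussian states}. They include Slater determinants, BCS
states and the thermal states of all free-fermion Hamiltonians. Let $\FF_n$ be
the closed convex cone generated by their $n$-party entropy vectors. We find
that free fermions obey laws of their own, which begin at three parties and
which fail even for classical bits.

Our first result compares the \emph{total correlation} with the sum of the
pairwise mutual informations,
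\[
  T=\sum_{i=1}^nS(A_i)-S(A_1\cdots A_n),\qquad
  T_2=\sum_{i<j}I(A_i:A_j).
\]
For general states one only has $T\geq\frac2nT_2$. This is tight for $n$ copies
of a random bit. There is no bound in the other direction, since random bits
constrained to have even parity give $T_2=0<T$. For fermionic Gaussian states
and $n\geq3$ we prove (Theorem~\ref{thm:total})
\begin{equation}\label{eq:total}
  a_nT_2\leq T\leq b_nT_2,
\end{equation}
where
\begin{equation}\label{eq:constants}
  a_n=\frac{\log_2n}{n-1},\qquad
  b_n=\frac{2\log\frac n{n-1}}{n\log\frac n{n-1}+(n-2)\log\frac{n-2}{n-1}}<2 .
\end{equation}
Both constants are optimal for every $n$. In particular,
\[
  \sum_iS(A_i)-S(A_1\cdots A_n)\leq\sum_{i\neq j}I(A_i:A_j),
\]
however many parties and modes there are. Thus \emph{free fermions cannot hide
their correlations from pairs of observers}. For three parties,
\eqref{eq:total} gives the optimal bounds on the tripartite information
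$I_3=I(A:B)+I(A:C)-I(A:BC)=T_2-T$ in terms of $T_2$:
\[
  -(0.5498\ldots)\,T_2\leq I_3\leq(0.2075\ldots)\,T_2 .
\]

Our second result (Theorem~\ref{thm:conditional}) contains two infinite
families of inequalities. For disjoint sets of modes $A,B,C,R$ of a fermionic
Gaussian state and every real $k\geq2$,
\begin{align}
  k\,I(A:C)&\leq I(A:B)+I(B:C)+k(k+1)2^{k+2}\,I(A:C|B),\label{eq:copy}\\
  I(A:BC|R)&\leq2k\,\big[I(A:B|R)+I(A:C|R)\big]+\frac6{k-1}\,I(B:C|R).
  \label{eq:parity}
\end{align}
By \eqref{eq:copy}, the ends of a Markov chain $A-B-C$ are uncorrelated. By
\eqref{eq:parity}, information about $A$ that is absent from $B$ and from $C$
is also absent from $BC$. Since the inequalities are linear and independent of
the dimension, both statements persist under limits and rescaling. The
exponential growth in \eqref{eq:copy} is necessary, and its base $2$ is
optimal.

We draw three consequences. First, $\FF_n$ is not polyhedral, and not even
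semialgebraic, for any $n\geq3$ (Corollary~\ref{cor:semialgebraic}). By
comparison, the classical entropy cone ceases to be polyhedral only at four
variables \cite{matus}, and the cone of static holographic states is always
polyhedral \cite{holographic}. Second, the only extreme rays of the basic cone
that free fermions can approach are those of Bell pairs
(Corollary~\ref{cor:rays}). Third, fermionic Gaussian states that obey an area
law with sufficiently small corrections have zero topological entanglement
entropy (Corollary~\ref{cor:tee}). This is expected for gapped free-fermion
ground states, but our argument involves no Hamiltonian.

\medskip

The starting point is again a classical model (Theorem~\ref{thm:model}). Let
$G$ be the two-point function of the state, and let $X(t)$ be a complex normal
vector with covariance $G+t$. In other words, we let a normal distribution
evolve under the heat flow. Then for every balanced expression,
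\[
  \sum_J\nu_JS(J)=\int_0^\infty\sum_J\nu_JH(X_J(t))\,dt ,
\]
where $H$ is the differential Shannon entropy. For bosons with covariance
matrix $\Sigma$ and symplectic form $\Omega$, the same holds with the
covariance $\Sigma+\mathrm it\Omega$ and $0\leq t<\frac12$. So the von Neumann
entropy of both kinds of Gaussian states satisfies all balanced information
inequalities. This settles the question left open in
Ref.~\onlinecite{grosswalter}.

The model also explains why fermions obey more. Normal vectors can imitate a
copied bit or a parity check, but only with nearly singular covariances. The
heat flow removes such a singularity slowly, and the long period of moderate
correlation that follows dominates the integral.

\medskip

We close this section with some remarks. The inequalities \eqref{eq:total} are
equivalent to a statement about arbitrary ensembles of finite-dimensional
quantum states, with no reference to fermions (Corollary~\ref{cor:ensembles}).
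For interacting fermions, a violation of any of our inequalities gives a lower
bound on the non-Gaussianity of the state, as we explain at the end of
Section~\ref{sec:conditional}. We do not determine the cone $\FF_3$
completely, and we do not claim that the constants in \eqref{eq:parity} are
optimal.

\medskip

{\bf Related Work.} The R\'enyi-2 entropy cone of bosonic Gaussian states has
been studied further by Lami et al.\ \cite{lhaw} and characterized by Sun
\cite{sun}. Sun \cite{sun} and Fanizza \cite{fanizza} have shown that general
quantum states violate some balanced information inequalities, so that
classical models exist only for special classes of states. For free fermions,
$I_3$ is known to take both signs \cite{sokolovs}. There are bounds on the
mutual information in terms of the covariance matrix \cite{bernigau}, monogamy
relations for covariance blocks \cite{negari}, and no-go theorems for Gaussian
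error correction \cite{tang}. To our knowledge, no linear inequality beyond the
basic ones was known to hold for the von Neumann entropies of all fermionic
Gaussian states.

Several of our tools come from elsewhere. Writing $x\log x$ as an integral of
logarithms is a standard device, used for related purposes in
Refs.~\onlinecite{ahp,virosztek}. Gao and Rouz\'e \cite{gaorouze} compare the
relative entropy with a quadratic form of the kind used below, and their
comparison can be used to obtain the upper bound in \eqref{eq:total} with a
worse constant. Lemma~\ref{lem:measure} is a Birman--Schwinger counting
argument, closely related to the integral formulas of Frenkel \cite{frenkel}
and to Hein\"avaara's tracial joint spectral measures \cite{heinavaara}.
Lemma~\ref{lem:blocks} refines, for $p\geq2$, a comparison of positive and
negative eigenvalues that was developed for graph coloring by Ando and Lin
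\cite{andolin} and by Elphick, Tang and Zhang \cite{etz}. The commutative case
of the lower bound in Corollary~\ref{cor:ensembles} is a theorem of Bristiel
and Caputo \cite{bristielcaputo}.

{\bf Convention.} Logarithms are natural unless a base is shown. Each party
holds finitely many modes, and different parties hold disjoint sets of modes.
Fermionic reduced states are restrictions to the algebra of the modes in
question, not partial traces over Jordan--Wigner spins. We write
$\norm\cdot_p$ for the Schatten norms, and $Y=Y_+-Y_-$ for the decomposition of
a Hermitian matrix into its positive and negative parts.

\section{Gaussian States}
\label{sec:gaussian}

In this section we recall the formalism of Gaussian states, construct the
classical model, and reduce our claims to statements about positive matrices.

Let $d_J$ be the number of modes held by the parties in $J$, and set
$\eta(x)=-x\log x$. A system of $d$ fermionic modes has Majorana operators
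$c_1,\dots,c_{2d}$ with $c_ac_b+c_bc_a=2\delta_{ab}$. A parity-preserving state
is \emph{Gaussian} if its moments follow by Wick's rule from the matrix
$G_{ab}=\frac12\tr(\rho\,c_ac_b)$. This matrix is positive semidefinite and
satisfies $G+\bar G=1$. The reduced state on $J$ is Gaussian, with the
principal submatrix $G_J$ in place of $G$, and
\begin{equation}\label{eq:entropy}
  S(J)=\tr\eta(G_J).
\end{equation}
Every Gaussian state has a Gaussian purification. For every matrix
$0\leq\Gamma\leq1$ there is a number-conserving Gaussian state with
one-particle density matrix $\Gamma$, and its entropies are
$\tr\eta(\Gamma_J)+\tr\eta(1-\Gamma_J)$. For these facts, see
Refs.~\onlinecite{peschel,vlrk,bravyi}.

A bosonic Gaussian state has a real covariance matrix $\Sigma>0$ with
$\Sigma+\frac{\mathrm i}2\Omega\geq0$. Its entropies are
$S(J)=\sum_\nu[\eta(\nu-\frac12)-\eta(\nu+\frac12)]$, where $\nu$ runs over the
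$d_J$ symplectic eigenvalues of $\Sigma_J$ \cite{weedbrook}.

Finally, a circularly symmetric complex normal vector $X$ with covariance $K>0$
is a real normal vector of twice the dimension, and $H(X)=\log\det(\pi eK)$.

\begin{theorem}[Classical model for Gaussian states]\label{thm:model}
For a fermionic Gaussian state, let $X(t)$ be complex normal with covariance
$G+t$, for $t>0$. Then
\[
  S(J)=d_J\log2+\int_0^\infty
  \Big[H(X_J(t))-2d_J\log\big(\pi e(t+\tfrac12)\big)\Big]dt .
\]
For a bosonic Gaussian state, let $X(t)$ be complex normal with covariance
$\Sigma+\mathrm it\Omega$, for $0\leq t<\frac12$. Then
\[
  S(J)=\int_0^{1/2}H(X_J(t))\,dt-d_J\log\pi .
\]
\end{theorem}

\begin{proof}
For $x,c>0$ we have
\begin{equation}\label{eq:integral}
  \eta(x)-\eta(c)-\eta'(c)(x-c)
  =\int_0^\infty\Big[\log\frac{x+t}{c+t}-\frac{x-c}{c+t}\Big]dt ,
\end{equation}
because both sides vanish at $x=c$ and have derivative $\log(c/x)$. By monotone
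convergence this extends to $x=0$. Take $c=\frac12$ and sum over the $2d_J$
eigenvalues of $G_J$. The linear terms drop out since $\tr G_J=d_J$, and we
obtain the first formula.

In the bosonic case, $\Sigma+\mathrm it\Omega$ is positive definite for
$0\leq t<\frac12$. By Williamson's theorem,
$\det(\Sigma_J+\mathrm it\Omega_J)=\prod_\nu(\nu^2-t^2)$. The second formula
now follows from
\[
  \eta(\nu-\tfrac12)-\eta(\nu+\tfrac12)
  =\int_{-1/2}^{1/2}\big(1+\log(\nu+t)\big)dt
  =1+\int_0^{1/2}\log(\nu^2-t^2)\,dt .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:balanced}
The von Neumann entropy of bosonic and of fermionic Gaussian states satisfies
every balanced inequality that holds for jointly normal random vectors. In
particular, it satisfies all balanced information inequalities. For bosons it
satisfies no other balanced inequalities.
\end{corollary}

\begin{proof}
The terms proportional to $d_J$ cancel in a balanced expression, so we may
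integrate the classical inequality over $t$. Balanced inequalities for discrete
random variables also hold for differential entropies \cite{chan}. For the last
claim, let $\Sigma>0$ be the covariance of a real normal vector. By adding
independent coordinates we may assume that every party has an even number of
them. For large $\lambda$, the matrix $\lambda\Sigma$ describes a bosonic
state, with $S(J)=\frac12\log\det\Sigma_J+d_J\log(e\lambda)+o(1)$ as
$\lambda\to\infty$.
\end{proof}

For three normal vectors, all valid linear inequalities follow from strong
subadditivity \cite{shadbakht,changuoyeung}. Hence bosons obey no new balanced
three-party laws. From now on we consider only fermions. It is convenient to
drop the constraint $G+\bar G=1$.

\begin{lemma}\label{lem:matrices}
A balanced inequality holds for all fermionic Gaussian states if and only if it
holds for $S(J)=\tr\eta(G_J)$, for all positive definite block matrices $G$. It
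then holds for positive semidefinite $G$ as well. For $G>0$ and balanced
coefficients,
\begin{equation}\label{eq:model}
  \sum_J\nu_J\tr\eta(G_J)=\int_0^\infty\sum_J\nu_J\log\det(G_J+t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The passage to semidefinite $G$ is by continuity, and sufficiency then follows
from \eqref{eq:entropy}. For necessity, take the number-conserving state with
$\Gamma=\varepsilon G$. Its entropies are
\[
  \varepsilon\tr\eta(G_J)+\varepsilon(1-\log\varepsilon)\tr G_J
  +O(\varepsilon^2).
\]
The second term cancels in a balanced expression, so we may divide by
$\varepsilon$ and let $\varepsilon\to0$. Equation~\eqref{eq:model} follows from
\eqref{eq:integral}, since the size and the trace of $G_J$ are additive in $J$.
\end{proof}

In the proofs below, $G$ is therefore an arbitrary positive definite matrix,
and all entropic quantities are defined through \eqref{eq:entropy}. Suppose
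that $G$ has blocks $A_1,\dots,A_n,R$, where $R$ may be empty. Let $K(t)$ be
the Schur complement of $G_R+t$ in $G+t$. This is the covariance of the
classical model conditioned on $X_R(t)$. Let $\Delta(t)$ be its block-diagonal
part, and define
\begin{equation}\label{eq:Y}
  Y(t)=\Delta(t)^{-1/2}K(t)\Delta(t)^{-1/2}-1 .
\end{equation}
The diagonal blocks of $Y(t)$ vanish. Both $K(t)$ and $\Delta(t)$ lie between
$\lambda_{\min}(G)+t$ and $\lambda_{\max}(G)+t$. Hence $Y(t)=O(1/t)$, and the
eigenvalues of $1+Y(t)$ stay in a compact subset of $(0,\infty)$.

Write $S(A|R)=S(AR)-S(R)$ and $T_{|R}=\sum_iS(A_i|R)-S(A_1\cdots A_n|R)$, and
set $g(y)=y-\log(1+y)$. We have
$\det(G_{JR}+t)=\det(G_R+t)\det K_J(t)$ and $\tr Y(t)=0$. So \eqref{eq:model}
gives
\begin{align}
  T_{|R}&=\int_0^\infty\tr g(Y(t))\,dt,\label{eq:T}\\
  I(A_i:A_j|R)&=-\int_0^\infty\log\det(1-Y_{ij}^*Y_{ij})\,dt
  =\sum_{l\geq1}\frac1l\int_0^\infty\norm{Y_{ij}(t)}_{2l}^{2l}\,dt .
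  \label{eq:I}
\end{align}

As a first application, free fermions violate the Ingleton inequality
$I(A:B)\leq I(A:B|C)+I(A:B|D)+I(C:D)$. Take the symmetric $4\times4$ matrix
with unit diagonal, $G_{AB}=\varepsilon^2$, $G_{CD}=0$ and all other entries
equal to $\varepsilon$. By \eqref{eq:I}, to leading order the left side is
$\varepsilon^4$, and the right side is
$2\varepsilon^4\int_0^\infty t^2(1+t)^{-4}dt=\frac23\varepsilon^4$. Together
with \eqref{eq:total}, this shows that for $n\geq4$ the cone $\FF_n$ neither
contains nor is contained in the stabilizer cone.

\section{Total Correlation}
\label{sec:total}

Throughout this section $R$ is empty and $m=n-1$. To obtain sharp constants we
need two lemmas. The first says that, after integration over time, the
eigenvalues of $Y(t)$ behave as if each decayed like $x/(1+t)$.

\begin{lemma}\label{lem:measure}
For $n\geq2$ there is a positive measure $\omega$ on $[-1,m]\setminus\{0\}$
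such that, for every Borel function $f\geq0$ with $f(0)=0$,
\[
  \int_0^\infty\tr f(Y(t))\,dt
  =\int\!\!\int_0^\infty f\Big(\frac x{1+t}\Big)dt\,d\omega(x).
\]
\end{lemma}

\begin{proof}
Write $G=\Delta+E$, where $\Delta$ is the block-diagonal part. Then
$Y(t)=(\Delta+t)^{-1/2}E(\Delta+t)^{-1/2}$. Let $s$ be real. By Sylvester's law
of inertia, $sY(t)$ has as many eigenvalues above $1$ as $sE-\Delta$ has above
$t$. The integral of this number over $t>0$ is
\[
  \Phi(s)=\tr(sE-\Delta)_+ .
\]
The function $\Phi$ is convex, and it vanishes on $[-1,1/m]$ because
$0\leq G\leq n\Delta$. Let $\Phi''$ be its distributional second derivative,
and let $\omega$ be the image of the measure $\abs\sigma\,\Phi''(d\sigma)$
under $\sigma\mapsto1/\sigma$. Then $\omega$ has the stated support, and
\[
  \Phi(s)=\int(sx-1)_+\,d\omega(x)
  =\int\!\!\int_0^\infty\mathbf 1\Big[\frac{sx}{1+t}>1\Big]dt\,d\omega(x).
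\]
This proves the claim, with finite values, for the indicator functions of
$(y,\infty)$ and $(-\infty,-y)$ for all $y>0$. These half-lines determine a
measure on $\mathbb R\setminus\{0\}$.
\end{proof}

The second lemma relates the spectrum of $Y$ to its blocks. It is proved in
Appendix~\ref{app:blocks}.

\begin{lemma}\label{lem:blocks}
Let $Y$ be a Hermitian matrix with $n\times n$ blocks, $n\geq2$, whose diagonal
blocks vanish. For every real $p\geq2$ and either sign,
\[
  \frac n{2m^{p-1}}\norm{Y_\pm}_p^p\leq\sum_{i<j}\norm{Y_{ij}}_p^p
  \leq\frac n2\norm{Y_\pm}_p^p .
\]
\end{lemma}

These lemmas reduce \eqref{eq:total} to inequalities for functions of one
variable. Define
\[
  r(x)=\frac{(1+x)\log(1+x)-x}{x^2}=\int_0^1\frac{1-s}{1+sx}\,ds,
  \qquad\psi(u)=r(u)+r(-u).
\]
The function $r$ is decreasing and convex on $[-1,\infty)$, with $r(-1)=1$ and
$r(0)=\frac12$. For $0\leq u\leq1$,
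\begin{equation}\label{eq:series}
  r(-u)=\sum_{l\geq2}\frac{u^{l-2}}{l(l-1)},\qquad
  \psi(u)=\sum_{l\geq1}\frac{u^{2l-2}}{l(2l-1)}\leq\psi(1)=2\log2 .
\end{equation}
The following estimates are proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
Let $n\geq3$ be an integer, $m=n-1$, $\xi=1/m$ and $\kappa=b_n/2$. Let $\tau$
be the tangent line to $r$ at $m$. Then
\begin{equation}\label{eq:scalarlower}
  m\,\tau(mu)+r(-u)\geq\frac n2a_n\psi(u)\qquad(0\leq u\leq1).
\end{equation}
Moreover, $\kappa<1$, and there are $\delta,\theta>0$ such that
\begin{align}
  r(x)&\leq\kappa-\delta(mx)^\theta&&(0<x\leq m),\label{eq:scalarplus}\\
  r(-u)&\leq\kappa+\kappa n\xi\big(\psi(\xi u)-1\big)+\delta\xi u^\theta
  &&(0\leq u\leq1).\label{eq:scalarminus}
\end{align}
\end{lemma}

\begin{theorem}[Total and pairwise correlation]\label{thm:total}
Every fermionic Gaussian state of $n\geq3$ parties satisfies
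$a_nT_2\leq T\leq b_nT_2$, with the constants \eqref{eq:constants}. Neither
constant can be improved, even for states with one mode per party.
\end{theorem}

\begin{proof}
\emph{1.\ Moments.} Let $\omega$ be the measure of Lemma~\ref{lem:measure}.
Apply the lemma also to each pair of blocks $i<j$, restrict the resulting
measures to $(0,1]$, and call their sum $\mu$. For a pair, the positive
eigenvalues of \eqref{eq:Y} are the nonzero singular values of $Y_{ij}(t)$.
Taking $f(y)=y_\pm^p$ with $p\geq2$, we get the finite moments
\begin{gather*}
  P_p:=\int x_+^p\,d\omega=(p-1)\int_0^\infty\norm{Y_+}_p^p\,dt,\qquad
  N_p:=\int x_-^p\,d\omega=(p-1)\int_0^\infty\norm{Y_-}_p^p\,dt,\\
  M_p:=\int u^p\,d\mu=(p-1)\int_0^\infty\sum_{i<j}\norm{Y_{ij}}_p^p\,dt .
\end{gather*}
Clearly $P_2+N_2=2M_2$, and Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:moments}
  \frac2nM_p\leq P_p\leq\frac2nm^{p-1}M_p,\qquad
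  \frac2nM_p\leq N_p\leq\frac2nm^{p-1}M_p .
\end{equation}
By \eqref{eq:integral} with $c=1$, we have
$\int_0^\infty g(x/(1+t))\,dt=x^2r(x)$. Hence \eqref{eq:T} and \eqref{eq:I}
become
\begin{equation}\label{eq:TT}
  T=\int x^2r(x)\,d\omega(x),\qquad
  T_2=\sum_{l\geq1}\frac{M_{2l}}{l(2l-1)}=\int u^2\psi(u)\,d\mu(u).
\end{equation}

\emph{2.\ Lower bound.} By convexity, $r(x)\geq\tau(x)=\tau(0)+r'(m)x$, where
$\tau(0)\leq\frac12$ and $r'(m)<0$. We use this for $x>0$ and the series
\eqref{eq:series} for $x<0$, and substitute $P_2=2M_2-N_2$. This gives
\[
  T\geq2\tau(0)M_2+\big(\tfrac12-\tau(0)\big)N_2+r'(m)P_3
  +\sum_{l\geq3}\frac{N_l}{l(l-1)} .
\]
Now insert $N_l\geq\frac2nM_l$ and $P_3\leq\frac2nm^2M_3$. By
\eqref{eq:scalarlower},
\[
  T\geq\frac2n\Big[m\tau(0)M_2+m^2r'(m)M_3
  +\sum_{l\geq2}\frac{M_l}{l(l-1)}\Big]
  =\frac2n\int u^2\big[m\,\tau(mu)+r(-u)\big]d\mu\geq a_nT_2 .
\]

\emph{3.\ Upper bound.} We use \eqref{eq:scalarplus} for $x>0$ and
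\eqref{eq:scalarminus} for $x<0$. This gives
\[
  T\leq\kappa(P_2+N_2)+\kappa\sum_{l\geq2}\frac{n\xi^{2l-1}N_{2l}}{l(2l-1)}
  +\delta\big(\xi N_{2+\theta}-m^\theta P_{2+\theta}\big).
\]
By \eqref{eq:moments}, $N_p\leq m^{p-1}P_p$, so the last term is at most zero.
Also $n\xi^{2l-1}N_{2l}\leq2M_{2l}$. Therefore $T\leq2\kappa T_2=b_nT_2$.

\emph{4.\ Optimality.} By Lemma~\ref{lem:matrices} and its proof, it suffices
to attain equality with semidefinite $n\times n$ matrices $G$. If all entries
of $G$ are $1$, then $T=n\log n$ and $I(A_i:A_j)=2\log2$, so $T=a_nT_2$. Next,
let $G$ have unit diagonal and off-diagonal entries $-\xi$. This is the Gram
matrix of a regular simplex. Its nonzero eigenvalue is $1+\xi$, with
multiplicity $m$. Hence $T=n\log(1+\xi)$ and
$I(A_i:A_j)=(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)$, so $T=b_nT_2$.
\end{proof}

The theorem has a counterpart for the task of identifying a quantum state. For
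an ensemble $\mathcal E=(p_i,\rho_i)_{i=1}^n$, let
$h(\mathcal E)=\sum_i\tr\eta(p_i\rho_i)-\tr\eta(\sum_ip_i\rho_i)$ be the
conditional entropy of the label $i$ given the quantum system. Let
$\mathcal E_{ij}$ be the ensemble conditioned on the label being $i$ or $j$.

\begin{corollary}\label{cor:ensembles}
For every ensemble of $n\geq3$ finite-dimensional states with all $p_i>0$,
\[
  a_n\sum_{i<j}(p_i+p_j)\,h(\mathcal E_{ij})\leq h(\mathcal E)
  \leq b_n\sum_{i<j}(p_i+p_j)\,h(\mathcal E_{ij}).
\]
Both constants are optimal.
\end{corollary}

\begin{proof}
Write $p_i\rho_i=V_iV_i^*$ and set $G_{ij}=V_i^*V_j$. Then $G_J$ and
$\sum_{i\in J}p_i\rho_i$ have the same nonzero eigenvalues. Hence
$T=h(\mathcal E)$ and $I(A_i:A_j)=(p_i+p_j)h(\mathcal E_{ij})$. The two
extremal matrices above, divided by $n$, arise in this way.
\end{proof}

\section{Conditional Independence}
\label{sec:conditional}

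We now allow a conditioning party $R$. We compare the conditional mutual
information with the first term of its series \eqref{eq:I},
\begin{equation}\label{eq:Q}
  Q(A:B|R):=\int_0^\infty\tr\big(K_A^{-1}K_{AB}K_B^{-1}K_{BA}\big)\,dt
  \leq I(A:B|R).
\end{equation}
In this section a double subscript, as in $K_{AB}$, denotes an off-diagonal
block, and $K=K(t)$. If $R$ is empty, step 1 of the previous proof, which is
also valid for two blocks, shows together with $\psi\leq2\log2$ that
\begin{equation}\label{eq:IQ}
  I(A:B)\leq2\log2\cdot Q(A:B).
\end{equation}
For general $R$ we use the fact that the heat flow removes small eigenvalues
only slowly.

\begin{lemma}\label{lem:slow}
Let $Y(t)$ be as in \eqref{eq:Y}. For $k\geq2$, let $z_k(t)$ be the number of
eigenvalues of $1+Y(t)$ below $1/k$. Then
\begin{align}
  T_{|R}&\leq\int_0^\infty\Big(\tfrac12\norm Y_2^2+\norm{Y_-}_2^2\Big)dt,
  \label{eq:hardy}\\
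  \int_0^\infty z_k(t)\,dt&\leq\frac3{k-1}\int_0^\infty\norm{Y_-}_2^2\,dt .
  \label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
The Schur complement satisfies
$\langle v,K(t)v\rangle=\min_w\langle v\oplus w,(G+t)(v\oplus w)\rangle$. Hence
$K(t)\leq K(s)\leq\frac stK(t)$ for $0<t\leq s$, and the same holds for
$\Delta$. Let $\lambda(t)$ be the $j$-th smallest eigenvalue of $1+Y(t)$. It is
a min-max value of $\langle v,K(t)v\rangle/\langle v,\Delta(t)v\rangle$, so
\begin{equation}\label{eq:lipschitz}
  \frac ts\lambda(t)\leq\lambda(s)\leq\frac st\lambda(t).
\end{equation}
Thus $u=(1-\lambda)_+$ is locally Lipschitz, and $-tu'\leq1-u$ almost
everywhere.

Set $\Psi(u)=\sum_{l\geq3}u^l/l$. Then
$g(\lambda-1)\leq\frac12(\lambda-1)^2+\Psi(u)$ and $\Psi'(u)=u^2/(1-u)$. The
function $t\Psi(u(t))$ vanishes at $0$ and at $\infty$, by the remarks after
\eqref{eq:Y}. Integration by parts gives
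\[
  \int_0^\infty\Psi(u)\,dt=\int_0^\infty\Psi'(u)(-tu')\,dt
  \leq\int_0^\infty u^2\,dt .
\]
Summing over $j$ and using \eqref{eq:T} proves \eqref{eq:hardy}.

Next, suppose that the bounded set $\{t:\lambda(t)<1/k\}$ is not empty. Let
$\ell$ be its measure and $t_*\geq\ell$ its supremum. By \eqref{eq:lipschitz},
$\lambda(s)\leq s/(kt_*)$ for $s\geq t_*$. Hence
\[
  \int_0^\infty u^2\,dt\geq\ell\Big(1-\frac1k\Big)^2
  +\int_{t_*}^{kt_*}\Big(1-\frac s{kt_*}\Big)^2ds
  \geq\ell\,\frac{(k-1)^2(k+2)}{3k^2}\geq\ell\,\frac{k-1}3 .
\]
Summing over $j$ proves \eqref{eq:count}.
\end{proof}

\begin{theorem}[Conditional independence]\label{thm:conditional}
For every fermionic Gaussian state, all disjoint sets of modes and every real
$k\geq2$,
\begin{enumerate}
\item[(i)] $\displaystyle\sum_iS(A_i|R)-S(A_1\cdots A_n|R)
  \leq3\sum_{i<j}I(A_i:A_j|R)$,
\item[(ii)] $\displaystyle I(A:BC|R)\leq2k\big[I(A:B|R)+I(A:C|R)\big]
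  +\frac6{k-1}I(B:C|R)$,
\item[(iii)] $k\,I(A:C)\leq I(A:B)+I(B:C)+c\,I(A:C|B)$, with
  $c=k(k+1)2^{k+2}$.
\end{enumerate}
If $k\geq3$ and $c<2^{k-4}$, then some fermionic Gaussian state violates (iii).
\end{theorem}

\begin{proof}
\emph{1.\ Proof of (i).} Since
$\norm{Y_-}_2^2\leq\norm Y_2^2=2\sum_{i<j}\norm{Y_{ij}}_2^2$, this follows from
\eqref{eq:hardy} and \eqref{eq:Q}. For two blocks we have
$\norm{Y_-}_2^2=\frac12\norm Y_2^2$, and \eqref{eq:hardy} gives
\begin{equation}\label{eq:IQR}
  I(A:B|R)\leq2Q(A:B|R).
\end{equation}

\emph{2.\ Proof of (ii).} Form $Y(t)$ for the three blocks $A,B,C$, and write
\[
  1+Y=\begin{pmatrix}1&Z\\Z^*&W\end{pmatrix},\qquad
  Z=\begin{pmatrix}Y_{AB}&Y_{AC}\end{pmatrix},\qquad
  W=\begin{pmatrix}1&Y_{BC}\\Y_{CB}&1\end{pmatrix}.
\]
The integrand of $Q(A:BC|R)$ is $\tr ZW^{-1}Z^*=\sum_j\norm{Zf_j}^2/\lambda_j$,
where the $f_j$ are orthonormal eigenvectors of $W$ with eigenvalues
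$\lambda_j$. Positivity of $1+Y$ implies $Z^*Z\leq W$, so each term is at most
$1$. Therefore
\[
  \tr ZW^{-1}Z^*\leq k\norm Z_2^2+\#\{j:\lambda_j<1/k\}.
\]
We integrate and apply \eqref{eq:count} to the two blocks $B,C$. This gives
\[
  Q(A:BC|R)\leq k\big[Q(A:B|R)+Q(A:C|R)\big]+\frac3{k-1}Q(B:C|R).
\]
Now (ii) follows from \eqref{eq:IQR} and \eqref{eq:Q}.

\emph{3.\ Proof of (iii).} The idea is to condition on $B$ at a much later time
$Lt$, where $L=2^{k+1}$. For a matrix $Z$ of the same shape as $G_{AC}$, define
\[
  \abs Z_t=\norm{(G_A+t)^{-1/2}Z(G_C+t)^{-1/2}}_2 .
\]
Then $Q(A:C)=\int_0^\infty\abs{G_{AC}}_t^2\,dt$. Set
$D(s)=G_{AB}(G_B+s)^{-1}G_{BC}$. Conditioned on $B$, the covariance at time $s$
has the off-diagonal block $G_{AC}-D(s)$, and its diagonal blocks are at most
$G_A+s$ and $G_C+s$. Hence
$\int_0^\infty\abs{G_{AC}-D(s)}_s^2\,ds\leq Q(A:C|B)$. Since
$\abs Z_t\leq L\abs Z_{Lt}$, we obtain
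\begin{equation}\label{eq:first}
  \int_0^\infty\abs{G_{AC}-D(Lt)}_t^2\,dt\leq L\,I(A:C|B).
\end{equation}

To bound $D(Lt)$, factor $G=V^*V$ with $V=(V_A,V_B,V_C)$. Set
\[
  \Pi_A(t)=V_A(G_A+t)^{-1}V_A^*=V_AV_A^*(V_AV_A^*+t)^{-1},
\]
and likewise for $B$ and $C$. By the Cauchy--Schwarz inequality,
\[
  \abs{D(Lt)}_t^2=\tr\Pi_A(t)\Pi_B(Lt)\Pi_C(t)\Pi_B(Lt)
  \leq\tfrac12\tr\Pi_A(t)^2\Pi_B(Lt)^2+\tfrac12\tr\Pi_C(t)^2\Pi_B(Lt)^2 .
\]
For numbers $\alpha,\beta>0$ and $v=\min(\alpha,\beta/L)$ we have
\[
  \int_0^\infty\frac{\alpha^2}{(\alpha+t)^2}\frac{\beta^2}{(\beta+Lt)^2}\,dt
  \leq v,\qquad
  \int_0^\infty\frac\alpha{\alpha+t}\frac\beta{\beta+t}\,dt
  \geq\int_0^\infty\frac v{v+t}\frac{Lv}{Lv+t}\,dt\geq v\log L .
\]
Let $\alpha$ and $\beta$ run over the nonzero eigenvalues of $V_AV_A^*$ and
$V_BV_B^*$, and sum with the squared overlaps of the eigenvectors as weights.
We find
\[
  \int_0^\infty\tr\Pi_A(t)^2\Pi_B(Lt)^2\,dt
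  \leq\frac1{\log L}\int_0^\infty\tr\Pi_A(t)\Pi_B(t)\,dt
  =\frac{Q(A:B)}{\log L}.
\]
The same holds with $C$ in place of $A$. Therefore
\begin{equation}\label{eq:second}
  \int_0^\infty\abs{D(Lt)}_t^2\,dt\leq\frac{I(A:B)+I(B:C)}{2(k+1)\log2}.
\end{equation}
We combine \eqref{eq:first} and \eqref{eq:second} by the triangle inequality
and $(x+y)^2\leq(k+1)x^2+\frac{k+1}ky^2$. With \eqref{eq:IQ}, this yields
\[
  I(A:C)\leq2\log2\cdot(k+1)L\,I(A:C|B)+\frac{I(A:B)+I(B:C)}k ,
\]
which implies (iii).

\emph{4.\ Growth of the constant.} Let $k\geq3$ and $b=2^{k-2}-1\geq2^{k-3}$.
Take $G=ww^T$ with $w=(1,\sqrt b,1)^T$. Then $I(A:C)=2\log2$, while
\begin{gather*}
  I(A:B)=I(B:C)=\eta(b)-\eta(b+1)\leq1+(k-2)\log2,\\
  0<I(A:C|B)=2\eta(b+1)-\eta(b)-\eta(b+2)\leq1/b .
\end{gather*}
By Lemma~\ref{lem:matrices}, (iii) can hold for all fermionic Gaussian states
only if $c\geq(4\log2-2)b\geq2^{k-4}$.
\end{proof}

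\begin{corollary}\label{cor:semialgebraic}
For $n\geq3$, the cone $\FF_n$ is not semialgebraic. In particular, it is not
described by finitely many linear inequalities.
\end{corollary}

\begin{proof}
Since $\FF_3$ is a coordinate projection of $\FF_n$, it suffices to treat
$n=3$. For $k\geq3$, let $c(k)$ be the least constant for which (iii) holds on
$\FF_3$. It is finite and at least $2^{k-4}$. If $\FF_3$ were semialgebraic,
then by the Tarski--Seidenberg theorem so would be the function $c(k)$. But a
semialgebraic function grows at most polynomially.
\end{proof}

This use of exponentially growing coefficients follows a strategy proposed for
the classical entropy cone by G\'omez, Mej\'ia and Montoya \cite{gomez}.

\begin{corollary}\label{cor:rays}
For $n\geq2$, an extreme ray of the cone defined by the basic inequalities lies
in $\FF_n$ if and only if it is spanned by the entropy vector of a Bell pair,
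shared by two of the parties or by one party and the purifying system.
\end{corollary}

\begin{proof}
Extend entropy vectors to $n+1$ parties by $S(J)=S(J^c)$. The basic cone is
then defined by $I(i:j|J)\geq0$, for single parties $i\neq j$ and sets $J$
containing neither. Since Gaussian states have Gaussian purifications,
Theorems~\ref{thm:total} and~\ref{thm:conditional} apply to the extension of
any $S\in\FF_n$.

Let $S\neq0$. The total correlation of the $n+1$ parties is $\sum_iS(i)>0$. So
by Theorem~\ref{thm:total} there is a pair with $I(i:j)>0$. Taking $k$ large in
(iii) shows that $I(i:j|J)>0$ for every $J$. Let $S'$ be the entropy vector of
a Bell pair between $i$ and $j$. It has $I(i':j'|J)=0$ for all other pairs
$\{i',j'\}$. Hence $S-\varepsilon S'$ lies in the basic cone for small
$\varepsilon>0$. If $S$ spans an extreme ray, it is therefore proportional to
$S'$. Conversely, $S'$ is realized by one fermion in an equal superposition of
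two modes.
\end{proof}

For three parties this excludes the four-qubit GHZ state and the four-party
perfect tensor, which span the remaining extreme rays.

We turn to topological entanglement entropy \cite{kitaevpreskill,levinwen}.
Consider fermionic modes placed in the plane, and an annulus cut into five
sectors $A,R_1,B,C,R_2$, in cyclic order. Let $\ell\geq1$ be the length of the
interface between $B$ and $C$. We say that the \emph{area law} with constants
$\alpha,\gamma$ holds up to an error $\varepsilon>0$ if
\[
  \big\lvert S(U)-\alpha\abs{\partial U}+\gamma\,\beta(U)\big\rvert
  \leq\varepsilon
\]
for every union $U$ of sectors. Here $\abs{\partial U}$ is the length of the
boundary, and $\beta(U)$ is the number of its connected components.

\begin{corollary}\label{cor:tee}
Suppose that a sequence of fermionic Gaussian states and annuli obeys the area
law with fixed constants $\alpha,\gamma$, and with errors such that
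$\varepsilon\ell\to0$. Then $\gamma=0$.
\end{corollary}

\begin{proof}
Let $R=R_1R_2$. Up to errors of at most $4\varepsilon$ each, the area law gives
\[
  I(A:BC|R)=2\gamma,\qquad I(A:B|R)=I(A:C|R)=0,\qquad
  I(B:C|R)=2\alpha\ell-\gamma .
\]
Strong subadditivity implies $\gamma\geq0$. By (ii),
$2\gamma\leq4\varepsilon+16k\varepsilon
+6(2\alpha\ell-\gamma+4\varepsilon)/(k-1)$. For $k=2+\sqrt{\ell/\varepsilon}$,
the right side tends to zero.
\end{proof}

Finally, our inequalities extend to interacting fermions with an error term.
Let $\rho$ be any parity-preserving state, and let $\sigma$ be the Gaussian
state with the same matrix $G$. It is well known that
$S(\sigma_J)-S(\rho_J)$ equals the relative entropy $D(\rho_J\|\sigma_J)$ (see,
e.g., Ref.~\onlinecite{pastawski}). This lies between $0$ and the
non-Gaussianity $D(\rho\|\sigma)$. So each inequality
$\sum_J\nu_JS(J)\geq0$ proved above implies
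\[
  \sum_J\nu_JS(\rho_J)\geq-D(\rho\|\sigma)\sum_{J:\,\nu_J>0}\nu_J .
\]

\appendix

\section{Matrices with Vanishing Diagonal Blocks}
\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Replacing $Y$ by $-Y$ exchanges the two signs, so it suffices to treat $Y_+$.
Set $y=\norm{Y_+}_p^p$ and $M=\sum_{i<j}\norm{Y_{ij}}_p^p$.

\emph{1.\ Lower bound on $M$.} Let $q=p/(p-1)\in(1,2]$ and $Z=Y_+^{p-1}$, so
that $\norm Z_q^q=y$. Bhatia and Kittaneh \cite{bhatiakittaneh} proved that,
for any matrix with $n\times n$ blocks and $1\leq q\leq2$,
\[
  \sum_{i,j}\norm{Z_{ij}}_q^q\leq n^{2-q}\norm Z_q^q .
\]
(For $q=2$ this is an identity. For $q=1$, each of the $n$ cyclic block
diagonals contributes at most $\norm Z_1$. The general case follows by
interpolation.) Since $Z\geq0$, H\"older's inequality gives
$\norm{Z_{ij}}_q^q\leq\frac12(\norm{Z_{ii}}_q^q+\norm{Z_{jj}}_q^q)$. So the
off-diagonal terms make up at most a fraction $m/n$ of the sum, and
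$\sum_{i\neq j}\norm{Z_{ij}}_q^q\leq mn^{1-q}y$. By H\"older's inequality
again,
\[
  y=\tr ZY=\sum_{i\neq j}\tr Z_{ji}Y_{ij}
  \leq\big(mn^{1-q}y\big)^{1/q}(2M)^{1/p}.
\]
Taking the $p$-th power gives $y\leq2m^{p-1}M/n$.

\emph{2.\ Upper bound on $M$.} For each pair $i<j$, take a singular value
decomposition $Y_{ij}=\sum_e\sigma_eu_ev_e^*$. Let the index $e$ run over the
terms of all these decompositions, and let $w_e=(u_e\oplus v_e)/\sqrt2$ be the
corresponding unit vector, supported on blocks $i$ and $j$. The diagonal blocks
of $Y$ vanish, so
\[
  \sigma_e=\langle w_e,Yw_e\rangle\leq\langle w_e,Y_+w_e\rangle .
\]

The projectors $w_ew_e^*$ have the Gram matrix
$\abs{\langle w_e,w_{e'}\rangle}^2$ in the Hilbert--Schmidt inner product. Fix
$e$ and sum over $e'$. The terms from the same pair contribute $1$. By Bessel's
inequality, each of the $2(n-2)$ pairs that share exactly one block with it
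contributes at most $\frac14$. The other pairs contribute nothing. So the row
sums, and hence the norm of the Gram matrix, are at most $n/2$. It follows that
$\sum_e\abs{\langle w_e,Zw_e\rangle}^2\leq\frac n2\norm Z_2^2$ for every matrix
$Z$.

Restrict the linear map $Z\mapsto(\langle w_e,Zw_e\rangle)_e$ to matrices that
are diagonal in a fixed eigenbasis of $Y$. Its norm is at most $\sqrt{n/2}$
from $\ell_2$ to $\ell_2$, and at most $1$ from $\ell_\infty$ to $\ell_\infty$.
By the Riesz--Thorin theorem, its norm from $\ell_p$ to $\ell_p$ is at most
$(n/2)^{1/p}$. Applying it to $Y_+$ gives $M=\sum_e\sigma_e^p\leq\frac n2y$.
\end{proof}

\section{Scalar Estimates}
\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
For $x>0$ we use the two formulas
\begin{equation}\label{eq:rprime}
  -r'(x)=\int_0^1\frac{s(1-s)}{(1+sx)^2}\,ds\leq\frac16,\qquad
  -xr'(x)=2r(x)-\frac{\log(1+x)}x .
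\end{equation}

\emph{1.\ Proof of \eqref{eq:scalarlower}.} The integral formulas show that
$xr(x)$ and $-x^2r'(x)$ are increasing. Since $m\geq2$,
\[
  -m^2r'(m)\geq-4r'(2)=2\log3-2>\tfrac32-2\log2=r(0)-r(1).
\]
By convexity, $r(u)-r(1)\leq(1-u)(r(0)-r(1))$. Hence
\[
  m\,\tau(mu)+r(-u)=mr(m)-m^2r'(m)(1-u)+r(-u)\geq mr(m)-r(1)+\psi(u).
\]
We have $mr(m)\geq r(1)$ and $\psi(u)\leq\psi(1)=r(1)+1$. So the right side is
at least
\[
  \frac{mr(m)+1}{\psi(1)}\,\psi(u)=\frac{n\log n}{2m\log2}\,\psi(u)
  =\frac n2a_n\psi(u).
\]

\emph{2.\ Choice of $\delta$ and $\theta$.} By \eqref{eq:constants},
\[
  \kappa=\frac{\log(1+\xi)}{\xi\,\psi(\xi)} .
\]
This is a decreasing function of $\xi\in(0,\frac12]$. It tends to $1$ as
$\xi\to0$ and equals $0.774\ldots$ at $\xi=\frac12$. Hence
$\frac34<\kappa<1$. Define
\[
  \delta=\kappa-r(\xi),\qquad\theta=-\xi r'(\xi)/\delta .
\]
Since $\frac13<r(\xi)<\frac12$, we have $\frac14<\delta<\frac23$. By
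\eqref{eq:rprime}, $0<\theta<\frac13$.

\emph{3.\ Proof of \eqref{eq:scalarplus}.} We must show that
$\Lambda(x)=x^{-\theta}(\kappa-r(x))$ attains its minimum over $(0,m]$ at
$x=\xi$. The derivative $\Lambda'$ has the sign of
$\zeta(x)=-xr'(x)-\theta(\kappa-r(x))$, and $\zeta(\xi)=0$. Differentiating
under the integral sign and substituting $v=sx$ gives
\[
  x^3\zeta'(x)=\int_0^x(x-v)\,
  \frac{v\,[(1-\theta)-(1+\theta)v]}{(1+v)^3}\,dv .
\]
Let $x_0=(1-\theta)/(1+\theta)$, so that $x_0>\frac12\geq\xi$. The right side
is positive on $(0,x_0]$ and concave on $[x_0,\infty)$. Thus $\zeta$ increases
on an initial interval that extends beyond $\xi$, and is non-increasing after
that interval. It follows that $\Lambda$ decreases up to $\xi$, then increases,
and then possibly decreases again. So it remains to check that
$\Lambda(m)\geq\Lambda(\xi)$, that is,
\[
  r(\xi)-r(m)\geq\delta\big(e^{L/\delta}-1\big),\qquad
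  L=-2\xi r'(\xi)\log m .
\]
For fixed $L$ the right side decreases with $\delta$, so it is at most
$\frac14(e^{4L}-1)$.

If $m=2$, then \eqref{eq:rprime} gives $L<0.076$ and
$\frac14(e^{4L}-1)<0.09$, whereas $r(\frac12)-r(2)>0.108$. If $m\geq3$, then
$L\leq\frac{\log m}{3m}\leq\frac{\log3}9$ and $\frac14(e^{4L}-1)<0.158$,
whereas $r(\xi)-r(m)\geq r(\frac13)-r(3)>0.169$.

\emph{4.\ Proof of \eqref{eq:scalarminus}.} Call the right side $W(u)$. Using
$n\xi=1+\xi$, we find
\[
  W(1)=\kappa n\xi\,\psi(\xi)-\xi r(\xi)=n\log(1+\xi)-\xi r(\xi)=1 .
\]
The series \eqref{eq:series} shows that $\psi$ is convex and that
$\xi\psi'(\xi)\leq\frac13\sum_{l\geq1}\xi^{2l}\leq\frac19$. Since
$u^\theta\geq u$,
\[
  1-W(u)\leq(1-u)\big[\kappa n\xi\cdot\xi\psi'(\xi)+\delta\xi\big]
  \leq(1-u)\Big[\frac32\cdot\frac19+\frac23\cdot\frac12\Big]=\frac{1-u}2 .
\]
By convexity of $r$, we conclude that $r(-u)\leq\frac{1+u}2\leq W(u)$.
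\end{proof}

\end{document}
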